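# LAST-ITERATE RATES OF BREGMAN PROXIMAL METHODS WITH SMOOTH STRONGLY CONVEX KERNELS: A CURSE OF DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of the Bregman proximal point method, with constant step size, for a maximal monotone operator with a zero in $\mathbb R^d$. If the kernel is strongly convex and has a Lipschitz gradient, we prove that the residual after $N$ steps, relative to the initial distance from a zero, is $O(N^{-2^{-d}})$ uniformly in the operator. For each $d\ge2$ we also construct one $C^\infty$ kernel of this kind for which the worst-case residual is at least of order $N^{-2^{-\lfloor (d+6)/8\rfloor}}$. The best exponent for this class of kernels is therefore positive in every dimension, but exponentially small, and the Hilbert space rate $N^{-1/2}$ fails already in $\mathbb R^{10}$. For the same kernels, the upper bound extends to Halpern's iteration with weights $O(1/n)$, to monotone equilibrium problems and to the mirror-prox method for Lipschitz monotone variational inequalities.

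**Key Words and Phrases:** Bregman distance, maximal monotone operator, resolvent, proximal point method, asymptotic regularity, last iterate, equilibrium problem, mirror-prox.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Let $E=\mathbb R^d$, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. An operator $A:E\to2^E$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ for all $a\in Ax$ and $b\in Ay$. It is *maximal monotone* if, in addition, it has no proper monotone extension. We consider the problem of finding $z\in E$ such that
$$0\in Az. \tag{1.1}$$

For the proximal point method of Martinet and Rockafellar (see [17]), Brézis and Lions [4] proved the following estimate.

**Theorem 1.1.** *Let $A$ be a maximal monotone operator on a Hilbert space, with a zero $z$. Let $\lambda>0$ and $x_n=(I+\lambda A)^{-1}x_{n-1}$. Then*
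$$\|x_N-x_{N-1}\|\le\|x_0-z\|\,N^{-1/2},\qquad N\ge1.$$

Since $(x_{N-1}-x_N)/\lambda\in Ax_N$, this says in advance how well the $N$th iterate solves (1.1). The order $N^{-1/2}$ is optimal already in the plane (Gu and Yang [11]). The same order holds for the Euclidean extragradient method; see Golowich et al. [10] and Cai, Oikonomou and Zheng [7].

Building on the work of Bregman [3], Eckstein [8] replaced the identity by the gradient of a convex function $f$, called the *kernel*:
$$x_n=Res^f_{\lambda A}x_{n-1},\qquad Res^f_{\lambda A}=(\nabla f+\lambda A)^{-1}\circ\nabla f. \tag{1.2}$$
These resolvents have an extensive convergence theory (see [2, 16]). Ogbuisi and Mewomo [14] combined them with a Halpern step in order to treat inclusions, equilibrium problems and fixed point problems together. For a single operator their scheme reads
$$y_n=Res^f_{\lambda A}x_n,\qquad x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(y_n)\big), \tag{1.3}$$
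and their model weights are $\alpha_n=1/(n+6)$. Their analysis is asymptotic and gives no rate.

The proof of Theorem 1.1 uses two facts: the steps are square summable, and their lengths do not increase. For smooth strongly convex kernels the first fact survives, so the *best* of the first $N$ steps of (1.2) has length $O(N^{-1/2})$. The second fact is lost, and with it the bound for the *last* step.

Pischke and Kohlenbach [15] developed a quantitative theory of Bregman strongly nonexpansive operators. Azizian et al. [1] obtained last-iterate rates under a condition of strong monotonicity type at the solution. Cai et al. [6] showed that optimistic multiplicative weights has no uniform last-iterate rate even in $2\times2$ games. Their equilibria approach the boundary of the simplex, where the entropy is singular. To our knowledge, for general monotone operators and smooth strongly convex kernels, it has remained open whether the order in Theorem 1.1, or any uniform polynomial rate, holds in a fixed finite dimension.

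We answer both questions. Let $\gamma_d$ be the supremum of the numbers $\gamma$ with the following property: for every strongly convex $f:E\to\mathbb R$ with Lipschitz gradient, there is a constant $K_f$ such that (1.2) satisfies
$$\|x_N-x_{N-1}\|\le K_f\|x_0-z\|N^{-\gamma}$$
for all maximal monotone $A$, all $z\in A^{-1}(0)$, and all $\lambda$, $x_0$ and $N$. We prove that
$$2^{-d}\le\gamma_d\le2^{-\lfloor(d+6)/8\rfloor},\qquad d\ge2. \tag{1.4}$$
Thus, as $\delta\to0$, the worst-case number of iterations after which the relative residual stays below $\delta$ grows like $(1/\delta)^{2^{\Theta(d)}}$. For the best iterate, $O(\delta^{-2})$ iterations suffice in every dimension.

The first inequality in (1.4) rests on a dimension count. Each time the speed of an orbit rises from $s$ to about $\sqrt s$, the orbit uses up a direction in which it can no longer oscillate quickly. For the second inequality we construct orbits that make one such rise for every eight dimensions. The construction was suggested by parametric resonance and by exponential Fermi acceleration (see [9]), although it uses no results from those subjects. The device of prescribing an orbit and then interpolating the operator is familiar from performance estimation [18].

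## 2. Preliminaries

The *Bregman distance* of a differentiable convex function $f$ is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$
and $f^*$ denotes the Fenchel conjugate of $f$. We use the three point identity in the two forms
$$\begin{aligned}D_f(z,y)-D_f(z,x)&=\langle\nabla f(x)-\nabla f(y),z-x\rangle+D_f(x,y)\\&=\langle\nabla f(x)-\nabla f(y),z-y\rangle-D_f(y,x).\end{aligned} \tag{2.1}$$

**Definition 2.1.** Let $C\subset E$ be convex and $\kappa\ge1$. A function $f$, differentiable near $C$, is *$\kappa$-conditioned on $C$* if for all $x,y\in C$,
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|x-y\|^2,\qquad\|\nabla f(x)-\nabla f(y)\|\le\kappa\|x-y\|.$$

In this case $\frac12\|x-y\|^2\le D_f(x,y)\le\frac\kappa2\|x-y\|^2$ on $C$. Every strongly convex function with Lipschitz gradient has a positive multiple that is $\kappa$-conditioned for some $\kappa$.

**Definition 2.2.** A mapping $T:C\to C$ is *Bregman firmly nonexpansive* (BFNE) if the set of pairs $(Tx,\nabla f(x)-\nabla f(Tx))$, $x\in C$, is monotone.

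By (2.1), such a mapping satisfies $D_f(z,Tx)\le D_f(z,x)$ at each fixed point $z$.

**Lemma 2.3.** (see [2, 8]) *If $f$ is $\kappa$-conditioned on $E$, $A$ is maximal monotone and $\lambda>0$, then $Res^f_{\lambda A}$ is a single-valued BFNE mapping of $E$ into $E$. Its fixed point set is $A^{-1}(0)$.*

**Lemma 2.4.** (Kirszbraun [12]) *A nonexpansive mapping from a subset of $E$ into $E$ has a nonexpansive extension to $E$.*

The next definition allows us to treat several algorithms together. Given points $x_0,\dots,x_N$ and $y_1,\dots,y_N$ in $C$, put
$$a_n=\nabla f(x_{n-1})-\nabla f(x_n),\qquad r_n=\|y_n-x_{n-1}\|+\|x_n-y_n\|,$$
$$\Delta_n(z)=D_f(z,x_n)-D_f(z,x_{n-1}).$$
The function $\Delta_n$ is affine, with gradient $a_n$.

**Definition 2.5.** Let $c>0$ and $\eta\ge0$. These points form a *$(c,\eta)$-dissipative sequence* if
$$\Delta_n(y_m)+\Delta_m(y_n)\le\eta\|y_n-y_m\|-c(r_n^2+r_m^2),\qquad1\le m,n\le N. \tag{2.2}$$

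In the next two lemmas, $f$ is $\kappa$-conditioned on $C$.

**Lemma 2.6.** *Suppose that $y_n=x_n$, that the pairs $(x_n,b_n)$, $1\le n\le N$, form a monotone set, and that $\|a_n-b_n\|\le\eta/2$. Then the sequence is $(\frac12,\eta)$-dissipative.*

*Proof.* By (2.1), the left side of (2.2) equals
$$-\langle a_n-a_m,x_n-x_m\rangle-D_f(x_n,x_{n-1})-D_f(x_m,x_{m-1}).\qquad\square$$

For an interval of integers $I=(p,q]$, let $\bar y_I$ be the mean of the points $y_n$, $n\in I$. The next lemma is the usual averaging argument for monotone problems (cf. [13]), applied to an arbitrary interval.

**Lemma 2.7.** *Consider a $(c,\eta)$-dissipative sequence and an interval $I=(p,q]$. Let $U\subset C$ have diameter at most $\delta$ and contain $x_p$ and all $x_m,y_m$ with $m\in I$. Then:*

(i) $\big|\sum_{m\in I}\Delta_m(z)\big|\le\kappa\delta\|x_p-x_q\|$ *for all $z\in U$;*

(ii) $\Delta_n(\bar y_I)+cr_n^2\le\delta\big(\kappa\|x_p-x_q\|/|I|+\eta\big)$ *whenever $y_n\in U$;*

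(iii) $2c\sum_{n\in I}r_n^2\le\kappa\delta^2+\eta\delta|I|$.

*Proof.* The sum in (i) is $D_f(z,x_q)-D_f(z,x_p)$. By (2.1), it lies between the inner products of $\nabla f(x_p)-\nabla f(x_q)$ with $z-x_p$ and with $z-x_q$. This gives (i). Averaging (2.2) over $m\in I$ and using (i) gives (ii). For (iii), sum (2.2) over $m,n\in I$, divide by $|I|$, and use
$$\sum_{n\in I}\Delta_n(\bar y_I)\ge-D_f(\bar y_I,x_p)\ge-\kappa\delta^2/2.\qquad\square$$

## 3. Main results

**Theorem 3.1.** *Let $f$ be $\kappa$-conditioned on a convex set $C\subset\mathbb R^d$. Suppose that the points of a $(c,\eta)$-dissipative sequence in $C$ form a set of diameter at most $R$, where $R>0$. Then*
$$r_N\le K(d,\kappa,c)\,R\Big(\frac1N+\frac\eta R\Big)^{2^{-d}}.$$

*Proof.* Replacing $f$ by $R^{-2}f(R\,\cdot)$ and dividing the points and $\eta$ by $R$, we may assume that $R=1$. Put $s_0=2/N+\eta$. Since $r_N\le2$, we may also assume that $s_0<1$.

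For $1\le T\le N$, let $\rho(T)$ be the diameter of
$$\{x_{N-T}\}\cup\{x_n,y_n:N-T<n\le N\}.$$
This function is nondecreasing, and $r_N\le2\rho(1)$. For $s_0\le v\le\rho(1)$, let $T(v)$ be the largest $T$ such that $\rho(T)\ge vT$. Then $T(v)$ is nonincreasing in $v$, and $T(v)\le1/v\le N/2$. Put $W(v)=(N-2T(v),N]$.

Writing $T=T(v)$ and $\rho=\rho(T)$, we obtain from the maximality of $T$ and from Lemma 2.7(iii) that
$$vT\le\rho\le\rho(2T)<2vT\le2\rho,\qquad\sum_{n\in W(v)}r_n^2\le K\rho^2. \tag{3.1}$$
In this proof, $K$ denotes constants that depend only on $\kappa$ and $c$.

Let $P_L$ be the orthogonal projection onto a subspace $L$. We call $L$ *$(s,M)$-tame* if
$$\sum_{n\in W(v)}\|P_La_n\|\le M\rho(T(v))\qquad\text{whenever }s\le v\le\rho(1).$$

**Claim.** *For each $M\ge1$ there is $M'=M'(d,\kappa,c,M)\ge1$ with the following property. If $s\ge s_0$, $L$ is $(s,M)$-tame and $\rho(1)\ge M's$, then some subspace of dimension $\dim L+1$ is $(\sqrt s,M')$-tame.*

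The Claim implies the theorem. Indeed, $\{0\}$ is $(s_0,1)$-tame, and the Claim cannot be applied $d+1$ times in succession. Hence, for some $j\le d$, we have $\rho(1)\le K(d,\kappa,c)s_0^{2^{-j}}\le K(d,\kappa,c)s_0^{2^{-d}}$.

To prove the Claim, we choose constants in the following order:

- a small $b\in(0,1)$ and then a small $\varepsilon\in(0,\frac12)$, both depending only on $\kappa$ and $c$;
- the integers $k=\lceil M/\varepsilon\rceil$ and $T_0=k+\lceil\varepsilon^{-4}\rceil$, and a large number $\Gamma\ge1/b$;
- an integer $l$ such that any $l$ points in a ball of radius $2$ in $E$ include two at distance at most $\varepsilon$;
- a large number $M'\ge T_0\Gamma^{2l}$.

Put $v_i=\Gamma^is$ for $1\le i\le l$. Since $M's\le\rho(1)\le1$, we have $T(v_i)\ge T_0$ and $v_i\le\sqrt s$.

In Steps 1 and 2 we fix $v=v_i$ and write $T=T(v)$, $\rho=\rho(T)$, $W=W(v)$ and $I=(N-2T,N-T]$. Lemma 2.7 is applied with $\delta=2\rho$. Note that $\eta T\le\rho/\Gamma\le b\rho$.

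**Step 1.** We show that the mean of $\varphi_n=\|y_n-x_N\|+r_n$ over $I$ exceeds $b\rho$.

Suppose not. Then there are $p$ among the first $\lfloor T/4\rfloor$ indices of $I$, and $q$ among the last $\lfloor T/4\rfloor$, such that $\varphi_p,\varphi_q\le8b\rho$. Put $z=\bar y_{(p,q]}$. Since $q-p\ge T/2$,
$$\|z-x_N\|\le2b\rho,\qquad\|z-x_q\|\le10b\rho,\qquad\|x_p-x_q\|\le16b\rho.$$
Lemma 2.7(ii) gives $\Delta_n(z)+cr_n^2\le Kb\rho^2/T$ for $n\in W$. Summing from $q+1$, we get
$$D_f(z,x_n)+c\sum_{q<m\le n}r_m^2\le Kb\rho^2,\qquad q\le n\le N.$$
Hence $\rho=\rho(T)\le K\sqrt b\,\rho$, which is false for small $b$. We fix such a $b$.

Since $\varphi_n\le6\rho$, it follows that at least $bT/12$ indices $n\in I$ satisfy $\varphi_n\ge b\rho/2$.

**Step 2.** Call $n\in I$ *slow* if $r_n\le\rho/(\varepsilon\sqrt T)$. Slow indices satisfy $r_n\le\varepsilon\rho$. By (3.1), at most $K\varepsilon^2T$ indices of $I$ are not slow. Consider the statement
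$$\operatorname{dist}(y_p-y_q,L)\ge\varepsilon\rho\quad\text{for some slow }p,q\in I. \tag{3.2}$$
We show that if (3.2) fails, then there are $p\in I$ and $z\in C$ such that
$$\|x_p-x_N\|\ge\frac{b\rho}4,\qquad\|z-x_p\|\le K\varepsilon\rho,\qquad\Delta_n(z)\le Kkv\rho\quad(n\in W). \tag{3.3}$$

Divide $I$ into $k$ intervals $J$ with $T/(2k)\le|J|\le2T/k$, and put $V_J=\sum_{n\in J}\|P_La_n\|$. By tameness, $\sum_JV_J\le M\rho$. For $m,n\in J$, splitting the inner product along $L$ and $L^\perp$ gives
$$\|x_m-x_n\|^2\le\langle\nabla f(x_m)-\nabla f(x_n),x_m-x_n\rangle\le\big(V_J+\kappa\operatorname{dist}(x_m-x_n,L)\big)\|x_m-x_n\|.$$
If $m$ and $n$ are slow, the failure of (3.2) therefore yields $\|y_m-y_n\|\le V_J+K\varepsilon\rho$. For the remaining pairs we use $\|y_m-y_n\|\le2\rho$. Together with (3.1), this gives
$$\frac1T\sum_J\sum_{n\in J}\big(\|y_n-\bar y_J\|+r_n\big)\le\frac{2M\rho}k+K\varepsilon\rho\le K\varepsilon\rho.$$
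By Step 1, some interval $J$ contains an index $p$ with
$$\varphi_p\ge b\rho/2,\qquad\|y_p-\bar y_J\|+r_p\le K\varepsilon\rho.$$
Take $z=\bar y_J$. For small $\varepsilon$, the first two assertions of (3.3) follow. The third follows from Lemma 2.7(ii), because $\rho/T<2v$ and $\eta\le v$.

**Step 3.** We show that (3.2) holds for at least one $v_i$.

Otherwise we have $T_i,\rho_i,p_i,z_i$ as in (3.3) for every $i\le l$. The vectors $(x_{p_i}-x_N)/\rho_i$ have norm at most $2$. Hence two of them, with indices $j<i$, are at distance at most $\varepsilon$. Put $p=p_i$ and $t=\rho_j/\rho_i\ge1$. Then
$$z_j-x_p=(t-1)(x_p-x_N)+e,\qquad\|e\|\le K\varepsilon\rho_j.$$
By (2.1), for small $\varepsilon$,
$$\begin{aligned}\sum_{p<n\le N}\Delta_n(z_j)&=\langle\nabla f(x_p)-\nabla f(x_N),z_j-x_p\rangle+D_f(x_p,x_N)\\&\ge\Big(t-\frac12\Big)\|x_p-x_N\|^2-K\varepsilon\rho_i\rho_j\ge\frac{b^2}{64}\rho_i\rho_j.\end{aligned}$$
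On the other hand, $(p,N]\subset W(v_i)\subset W(v_j)$. By (3.3) and (3.1), the same sum is at most
$$2T_i\,Kkv_j\rho_j\le2Kk\rho_i\rho_j/\Gamma.$$
This is a contradiction for large $\Gamma$.

**Step 4.** Fix $v=v_i$ and indices $p,q$ satisfying (3.2), and again write $T=T(v)$ and $\rho=\rho(T)$. Since $\rho^2/T\le2v$, both $r_p$ and $r_q$ are at most $\varepsilon^{-1}\sqrt{2\Gamma^ls}$.

Let $\sqrt s\le v'\le\rho(1)$, and put $T'=T(v')$, $\rho'=\rho(T')$ and $W'=W(v')$. Then $W'\subset W(v)$ and $T'\le\rho'/\sqrt s$. Lemma 2.7(ii) for the interval $\{p\}$ and Lemma 2.7(i) for $W'$ give
$$\Delta_n(y_p)\le2\rho(\kappa r_p+\eta)\quad(n\in W'),\qquad\Big|\sum_{n\in W'}\Delta_n(y_p)\Big|\le4\kappa\rho\rho'.$$
Since $\eta\le\sqrt s$, it follows that
$$\sum_{n\in W'}|\Delta_n(y_p)|\le4\kappa\rho\rho'+8T'\rho(\kappa r_p+\eta)\le M_1\rho\rho',$$
where $M_1$ depends only on $d,\kappa,c,M$. The same holds for $y_q$.

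Put $w=(y_p-y_q)/\rho$. Since $\rho\langle a_n,w\rangle=\Delta_n(y_p)-\Delta_n(y_q)$, we obtain
$$\sum_{n\in W'}|\langle a_n,w\rangle|\le2M_1\rho'.$$
Let $L'=L+\mathbb Rw$. As $\|w\|\le2$ and $\operatorname{dist}(w,L)\ge\varepsilon$, every $a\in E$ satisfies
$$\|P_{L'}a\|\le\|P_La\|+\varepsilon^{-1}\big(|\langle a,w\rangle|+2\|P_La\|\big).$$
Thus $L'$ is $(\sqrt s,M')$-tame if $M'$ is large enough. This proves the Claim and the theorem. $\square$

**Corollary 3.2.** *Let $f$ be $\kappa$-conditioned on a convex set $C\subset\mathbb R^d$. Let $T:C\to C$ be BFNE with a fixed point $z$, and let $x_n=Tx_{n-1}$ with $x_0\in C$. Then*
$$\|x_N-x_{N-1}\|\le K(d,\kappa)\|x_0-z\|N^{-2^{-d}},\qquad N\ge1.$$
*In particular, if $C=\mathbb R^d$ and $A$ is maximal monotone with a zero $z$, then the sequence (1.2) satisfies this bound, and*
$$\operatorname{dist}(0,Ax_N)\le\lambda^{-1}\kappa K(d,\kappa)\|x_0-z\|N^{-2^{-d}}.$$

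*Proof.* From $D_f(z,x_n)\le D_f(z,x_0)$ we get $\|x_n-z\|\le\sqrt\kappa\,\|x_0-z\|$. Apply Lemma 2.6 and Theorem 3.1 with $\eta=0$. For the last assertion, use Lemma 2.3 and $a_N\in\lambda Ax_N$. $\square$

Theorem 3.1 involves $f$ only on the convex hull of the orbit. It therefore also applies to any $C^2$ kernel with positive definite Hessian, such as the entropy, for orbits in a fixed compact subset of the interior of its domain. The constant then depends on that subset.

**Corollary 3.3.** *Let $f$ be $\kappa$-conditioned on $\mathbb R^d$, and let $A$ be maximal monotone with a zero $z$. Let the sequences be generated by (1.3), with $u,x_1\in\mathbb R^d$ and arbitrary $\alpha_n\in[0,1]$. Put*
$$R=\max\{\|u-z\|,\|x_1-z\|\},\qquad\bar\alpha_N=\max\{\alpha_n:\lfloor N/2\rfloor\le n<N\}.$$
*Then*
$$\|x_N-y_N\|\le K(d,\kappa)\,R\,(1/N+\bar\alpha_N)^{2^{-d}},\qquad N\ge2.$$

*Proof.* The function $\xi\mapsto D_f(z,\nabla f^*(\xi))$ is convex. By induction, $D_f(z,y_n)\le D_f(z,x_n)\le\kappa R^2/2$, so all iterates lie within $\sqrt\kappa R$ of $z$. The vectors $b_n=\nabla f(x_n)-\nabla f(y_n)$ belong to $\lambda Ay_n$, and
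$$\|b_n-(\nabla f(y_{n-1})-\nabla f(y_n))\|=\alpha_{n-1}\|\nabla f(u)-\nabla f(y_{n-1})\|\le2\kappa^{3/2}R\alpha_{n-1}.$$
Lemma 2.6 and Theorem 3.1 thus apply to $y_{\lfloor N/2\rfloor},\dots,y_N$ with $\eta=4\kappa^{3/2}R\bar\alpha_N$. Finally,
$$\|x_N-y_N\|\le\|b_N\|\le\kappa\|y_N-y_{N-1}\|+\eta/2.\qquad\square$$

We now show that the exponent in Corollary 3.2 must be exponentially small in $d$.

**Theorem 3.4.** *Let $k\ge0$ be an integer and $d\ge8k+2$. There are a $7$-conditioned $C^\infty$ function $f$ on $\mathbb R^d$ and a constant $c_0>0$ with the following property. For every sufficiently large $N$, there are a monotone $1$-Lipschitz mapping $A:\mathbb R^d\to\mathbb R^d$ with $A0=0$ and a point $x_0\ne0$ such that the iterates $x_n=Res_A^fx_{n-1}$ satisfy*
$$\|Ax_N\|\ge\|x_N-x_{N-1}\|\ge c_0\|x_0\|N^{-2^{-k-1}}.$$

*Proof.* It suffices to treat $d=8k+2$, since on additional coordinates we can take $f=\frac12\|\cdot\|^2$ and $A=0$. We identify $E$ with $\mathbb C\times(\mathbb C^4)^k$, with inner product $\operatorname{Re}\sum u_i\overline{v_i}$. The coordinates are called $p_0$ and $(s_j,e_j,p_j,q_j)$, $1\le j\le k$.

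The rotation of $p_{j-1}$ will modulate the kernel in the coordinate $e_j$. This makes a much faster rotation in $e_j,p_j,q_j$ grow from a negligible amplitude to a fixed one. The coordinate $s_j$ supplies the strict monotonicity that absorbs the errors.

We use small parameters in $(0,1]$, chosen in the order
$$\nu,\ \vartheta,\ t_1,\ \alpha_1,\ \beta_1,\ \dots,\ t_k,\ \alpha_k,\ \beta_k.$$
None of them depends on $N$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ and are uniform in the time indices.

**Step 1. A periodic profile.** Fix a smooth $2\pi$-periodic function $h:\mathbb R\to[1,5]$ that equals $1$, $4$ and $5$ on three disjoint arcs. Let $\chi_1,\chi_2,\chi_3\ge0$ be smooth $2\pi$-periodic functions, supported in the interiors of these respective arcs, each with integral $1$ over a period. There is $\tau_0\in(0,1]$ such that $h$ is constant on $[\tau-\tau_0,\tau]$ whenever some $\chi_i(\tau)\ne0$.

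Put $\Lambda=60/29$ and $\sigma=1/(29\pi)$. The right sides of
$$I_e'=\chi_1-\tfrac\Lambda4\chi_2-\tfrac\Lambda5\chi_3-\sigma,\qquad I_q'=-2\chi_1+\Lambda\chi_2-\sigma,\qquad I_p'=-2\chi_1+\Lambda\chi_3-\sigma$$
have mean zero. We can therefore fix positive periodic solutions $I_e,I_q,I_p$. Put
$$h_e=h,\quad h_p=h_q=1,\qquad\theta_e=h/5,\quad\theta_p=1,\quad\theta_q=4/5.$$
For $u\in\{e,p,q\}$, put
$$Q_u=-h_uI_u',\qquad R_u(\tau)=e^{\nu\tau}\sqrt{2I_u(\tau)}.$$
For all real $w_e,w_p,w_q$ we then have
$$\sum_uQ_uw_u^2\ge\chi_1(2w_p^2+2w_q^2-w_e^2)+\Lambda\chi_2(w_e^2-w_q^2)+\Lambda\chi_3(w_e^2-w_p^2)+\sigma\sum_uw_u^2. \tag{3.4}$$

**Step 2. The kernel.** Fix three smooth functions:

- $\zeta:(0,\infty)\to[0,1]$, with compact support and equal to $1$ on $[\frac12,2]$;
- $\Psi:\mathbb C\to\mathbb C$, with compact support and $\Psi(s)=s^2$ for $|s|\le1$;
- a radial $\Phi:\mathbb C\to\mathbb R$, constant outside a disc, with $\Phi(s)=|s|^2/2$ for $|s|\le1$ and with Hessian eigenvalues in $[-\frac1{32},1]$.

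For the last function, take a radial derivative that is nonnegative, has bounded support, equals $r$ on $[0,1]$, and has slope in $[-\frac1{32},1]$.

Put $\varrho_0=1$ and $\varrho_j=\beta_jR_p(0)$. For $\xi\in E$ with the coordinates named above, define
$$H(\xi)=\frac{\|\xi\|^2}2+\sum_{j=1}^kt_j^2\,\zeta\Big(\frac{|p_{j-1}|}{\varrho_{j-1}}\Big)\Big[\big(h(\arg p_{j-1})-1\big)\Phi\Big(\frac{e_j}{t_j}\Big)-2\nu\operatorname{Im}\Big(\frac{\overline{p_{j-1}}}{|p_{j-1}|}\Psi\Big(\frac{s_j}{t_j}\Big)\Big)\Big],$$
where the $j$th summand is zero when $p_{j-1}=0$. This function is $C^\infty$.

Consider the Hessian of the $j$th summand. Its $e_j$-block has eigenvalues in $[-\frac18,4]$. Its $s_j$-block has norm at most $\frac18$ if $\nu$ is small. Every other nonzero entry involves a derivative in $p_{j-1}$ and is bounded by $t_j$ times a constant depending on $\varrho_{j-1}$. We choose $t_j$ so small that these entries form a matrix of norm at most $2^{-j-3}$.

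The eigenvalues of $\nabla^2H$ then lie in $[\frac34,\frac{21}4]$. Hence $f=\frac{21}4H^*$ is $C^\infty$ and $7$-conditioned.

**Step 3. The orbit.** We index the orbit by $-N\le n\le0$. Put $\omega_{-1}=1/N$ and $\omega_j=\sqrt{\vartheta\omega_{j-1}}$ for $0\le j\le k$. Thus $\omega_j$ is a constant multiple of $N^{-2^{-j-1}}$. Let
$$p_0^0(n)=e^{(i\omega_0-1/N)n}.$$

When dealing with an index $j\ge1$, we abbreviate
$$\varepsilon=\omega_{j-1},\quad\omega=\omega_j,\quad\tau=\varepsilon n,\quad\alpha=\alpha_j,\quad\beta=\beta_j,\quad\varrho=\varrho_{j-1}.$$
For $u\in\{e,p,q\}$, define
$$u_j^0(n)=\beta R_u(\tau)e^{i\psi_u(n)},\qquad\psi_u(0)=0,\qquad\psi_u(n)-\psi_u(n-1)=\omega\theta_u(\tau).$$
Let $\xi_n\in E$ have the coordinates
$$s_j=\alpha e^{(\nu+i/2)\tau},\qquad e_j=e_j^0,\qquad q_j=q_j^0,\qquad p_{j-1}=p_{j-1}^0-\frac{\alpha^2}\varrho e^{(2\nu+i)\tau}\qquad(1\le j\le k),$$
and $p_k=p_k^0$. We take $\alpha$ and $\beta$ so small that $|s_j|,|e_j|\le t_j$ and $\alpha\le\varrho/2$. Put $x_n=\nabla H(\xi_n)$.

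We need an explicit approximation of $x_n$. The number $p_{j-1}^0(n)$ has argument $\tau$. Its modulus equals $\varrho$ at $n=0$ and changes by $O(\omega_{j-2})=O(\varepsilon^2)$ in each step. Put $n_j=\lfloor\varepsilon^{-3/2}\rfloor$. For $n\ge-n_j$ and large $N$, it follows that $p_{j-1}(n)$ has argument $\tau$ and modulus in $(\varrho/2,2\varrho)$. Put
$$\tilde\varrho(n)=|p_{j-1}(\max\{n,-n_j\})|.$$
Let $\tilde x_n$ be the vector whose $s_j$-, $e_j$- and $p_{j-1}$-coordinates, for $1\le j\le k$, are respectively
$$(1-4i\nu)s_j,\qquad h(\tau)e_j,\qquad p_{j-1}+ie^{(2\nu+i)\tau}\,\frac{2\nu\alpha^2+\beta^2h'(\tau)I_e(\tau)}{\tilde\varrho(n)}, \tag{3.5}$$
and whose remaining coordinates are those of $\xi_n$.

For $n\ge-n_j$, the expressions (3.5) are exactly the corresponding coordinates of $\nabla H(\xi_n)$. This follows from $s_j^2=|s_j|^2e^{i\tau}$ and $\nabla\arg p=ip/|p|^2$. For $n<-n_j$, both the gradient of the $j$th summand of $H$ and the corrections to $\xi_n$ in (3.5) are $O(e^{-\nu/\sqrt\varepsilon})$. Therefore
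$$\|x_n-\tilde x_n\|=o(N^{-3}). \tag{3.6}$$

Let $S$ be the skew linear mapping that multiplies the coordinates $p_j,q_j,e_j,s_j$ by $i\omega_j$, $4i\omega_j/5$, $i\omega_j/5$ and $0$, respectively. For $-N<n\le0$, put
$$b_n=\xi_{n-1}-\xi_n+Sx_n,\qquad\tilde b_n=\xi_{n-1}-\xi_n+S\tilde x_n.$$

For $0\le j\le k$, write the $p_j$-coordinates of $\tilde x_n$ and $\tilde b_n$ as $p_j^0+p_j^1$ and $b_j^0+b_j^1$, where
$$b_j^0(n)=p_j^0(n-1)-p_j^0(n)+i\omega_jp_j^0(n).$$
Note that $p_k^1=b_k^1=0$.

**Step 4. Monotonicity.** Fix $-N<m<n\le0$, and write $\delta g=g(n)-g(m)$ for any sequence $g$. We also allow $m=-\infty$, where all sequences are given the value $0$. This index represents the zero of $A$. For each $j\ge1$, put
$$\mu=\min\{1,\varepsilon(n-m)\},\qquad Y=e^{2\nu\tau}\mu^2,\qquad w_u=|e^{i\delta\psi_u}-1|,$$
with $\mu=1$ and $w_u=0$ if $m=-\infty$. Below, $K$ denotes constants independent of $N,n,m,\alpha_j,\beta_j$. We split $\langle\delta\tilde b,\delta\tilde x\rangle$ into four kinds of terms.

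*(a) The main term of $p_0$.* We have $b_0^0=(e^{1/N-i\omega_0}-1+i\omega_0)p_0^0$. The factor is $O(1/N)$, and its real part is at least $1/(4N)$ because $\omega_0^2\le1/N$. Comparing moduli gives $|\delta p_0^0|\ge1/N$. Hence
$$\langle\delta b_0^0,\delta p_0^0\rangle\ge\frac{|\delta p_0^0|^2}{4N}\ge\frac1{4N^3}. \tag{3.7}$$

*(b) The coordinate $s_j$.* This coordinate of $\tilde b$ is $(e^{-(\nu+i/2)\varepsilon}-1)s_j$. Comparing moduli gives $|\delta s_j|\ge\frac\nu2\alpha e^{\nu\tau}\mu$. For large $N$, the contribution of this coordinate is therefore
$$\operatorname{Re}\big[(e^{-(\nu+i/2)\varepsilon}-1)(1+4i\nu)\big]|\delta s_j|^2=\varepsilon(\nu+O(\varepsilon))|\delta s_j|^2\ge\frac{\nu^3}8\varepsilon\alpha^2Y. \tag{3.8}$$

*(c) The coordinates $e_j,q_j$ and the main term of $p_j$.* For $u\in\{e,p,q\}$, the relevant parts of $\tilde x$ and $\tilde b$ are $\beta X_u(\tau)e^{i\psi_u}$ and $\varepsilon\beta F_u(\tau)e^{i\psi_u}$, where $X_u=h_uR_u$ and
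$$F_u(\tau)=e^{-i\omega\theta_u(\tau)}\frac{R_u(\tau-\varepsilon)-R_u(\tau)}\varepsilon+R_u(\tau)\frac{e^{-i\omega\theta_u(\tau)}-1+i\omega\theta_u(\tau)}\varepsilon.$$
Since $\omega^2=\vartheta\varepsilon$, the functions $F_u,X_u$ and their first derivatives are bounded by $Ke^{\nu\tau}$, and
$$|F_u+R_u'|\le K(\vartheta+o(1))e^{\nu\tau}.$$
Here $K$ depends only on $h$ and the functions $I_u$. Moreover, $-R_u'X_u=e^{2\nu\tau}(Q_u-2\nu h_uI_u)$. We fix $\nu$ and $\vartheta$ so small that, for large $N$,
$$X_u\operatorname{Re}F_u\ge e^{2\nu\tau}(Q_u-\sigma/2).$$

For finite $m$, write
$$e^{-i\psi_u(m)}\delta(F_ue^{i\psi_u})=F_u(\tau)(e^{i\delta\psi_u}-1)+\delta F_u,$$
and do the same for $X_u$. Since $|\delta F_u|+|\delta X_u|\le Ke^{\nu\tau}\mu$, the three terms together contribute at least
$$\varepsilon\beta^2e^{2\nu\tau}\sum_u\big[(Q_u(\tau)-\sigma/2)w_u^2-K\mu w_u-K\mu^2\big].$$
This bound also holds for $m=-\infty$.

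Suppose that $\mu<\tau_0$. There are three cases in which some $\chi_i(\tau)$ is nonzero:

- If $\chi_1(\tau)\ne0$, then $\delta\psi_e=\delta\psi_p-\delta\psi_q$. Hence $w_e\le w_p+w_q$ and $w_e^2\le2w_p^2+2w_q^2$.
- If $\chi_2(\tau)\ne0$, then $\delta\psi_e=\delta\psi_q$, so $w_e=w_q$.
- If $\chi_3(\tau)\ne0$, then $\delta\psi_e=\delta\psi_p$, so $w_e=w_p$.

By (3.4), we get $\sum Q_uw_u^2\ge\sigma\sum w_u^2$ whenever $\mu<\tau_0$. As the $Q_u$ and $w_u$ are bounded, $\sum Q_uw_u^2\ge\sigma\sum w_u^2-K\mu^2$ for every $\mu$. By Young's inequality, the contribution of (c) is at least
$$\varepsilon\beta^2\Big(\frac\sigma4e^{2\nu\tau}\sum_uw_u^2-KY\Big). \tag{3.9}$$

*(d) The remaining terms of $p_{j-1}$.* For a sequence $g$ and $a\in\{0,2\}$, let $\|g\|_a$ be the least constant such that
$$|g(n)|\le\|g\|_ae^{a\nu\varepsilon n},\qquad|g(n)-g(n-1)|\le\varepsilon\|g\|_ae^{a\nu\varepsilon n}$$
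wherever these terms are defined. Then $|\delta g|\le2\|g\|_ae^{a\nu\tau}\mu$. Our formulas give
$$\|b_{j-1}^0\|_0=O(\varepsilon^2),\qquad\|p_{j-1}^0\|_0+\|p_{j-1}^1\|_2\le K,\qquad\|1/\tilde\varrho-1/\varrho\|_0\le K\alpha^2+o(1).$$
From (3.5) we also obtain
$$b_{j-1}^1=\varepsilon e^{(2\nu+i)\tau}\Big[\frac{2\nu\alpha^2}\varrho(1+O(\varepsilon))-\frac{2\nu\alpha^2+\beta^2h'(\tau)I_e(\tau)}{\tilde\varrho(n)}\Big],$$
where the $O(\varepsilon)$ term does not depend on $n$. The terms of order $\alpha^2$ cancel, so $\|b_{j-1}^1\|_2\le K\varepsilon(\alpha^4+\beta^2+o(1))$. Consequently,
$$|\langle\delta b_{j-1}^0,\delta p_{j-1}^1\rangle|+|\langle\delta b_{j-1}^1,\delta p_{j-1}^0+\delta p_{j-1}^1\rangle|\le K\varepsilon(\alpha^4+\beta^2+o(1))Y. \tag{3.10}$$

We now choose $\alpha_j$, and then $\beta_j$, so small that half of the lower bound in (3.8) absorbs (3.10) and the negative part of (3.9) for large $N$. Put
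$$Z_0=|\delta p_0^0|^2,\qquad Z_j=Y+e^{2\nu\tau}\sum_uw_u^2\quad(1\le j\le k),\qquad Z=\sum_{j=0}^k\omega_{j-1}Z_j.$$
Then $Z\ge N^{-3}$. Summing (3.7)–(3.10) over $j$, we get $\langle\delta\tilde b,\delta\tilde x\rangle\ge c_1Z$, where $c_1>0$ is independent of $N,n,m$. The formulas in (a)–(d) also give
$$\|\delta\tilde b\|^2=O\Big(\sum_{j=0}^k\omega_{j-1}^2Z_j\Big)=o(Z).$$
All the vectors involved are bounded independently of $N$. By (3.6), it follows that for large $N$,
$$\langle b_n-b_m,x_n-x_m\rangle\ge\frac{c_1}2Z\ge12\|b_n-b_m\|^2. \tag{3.11}$$

**Step 5. The operator.** By (3.11), the assignments $0\mapsto0$ and $x_n\mapsto x_n-24b_n$, for $-N<n\le0$, define a nonexpansive mapping. Extend it to $U:E\to E$ by Lemma 2.4, and put
$$A=\frac{21}4\Big(\frac{I-U}{24}-S\Big).$$
Then $A$ is monotone and $A0=0$. Since $\|S\|=o(1)$, the mapping $A$ is $1$-Lipschitz for large $N$. Moreover,
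$$Ax_n=\tfrac{21}4(\xi_{n-1}-\xi_n)=\nabla f(x_{n-1})-\nabla f(x_n).$$
Hence $x_n=Res_A^fx_{n-1}$ and $\|Ax_n\|\ge\|x_n-x_{n-1}\|$.

The starting point $x_{-N}$ is nonzero and bounded independently of $N$. Finally, $p_k(0)=\varrho_k$ and $p_k(-1)$ has argument $-\omega_k$, so
$$\|x_0-x_{-1}\|\ge\tfrac34\|\xi_0-\xi_{-1}\|\ge\tfrac34\varrho_k\sin\omega_k.$$
Since $\omega_k$ is a constant multiple of $N^{-2^{-k-1}}$, shifting the indices by $N$ completes the proof. $\square$

**Corollary 3.5.** *For every $d\ge2$,*
$$2^{-d}\le\gamma_d\le2^{-\lfloor(d+6)/8\rfloor}.$$
*In particular, $\gamma_{10}\le1/4$.*

*Proof.* Combine Corollary 3.2 with Theorem 3.4 for $k=\lfloor(d-2)/8\rfloor$. $\square$

**Remark 3.6.** We have determined the order of $\log(1/\gamma_d)$, but not the exact value of $\gamma_d$. In Theorem 3.4 the kernel is specially constructed and independent of $N$, while the operator depends on $N$, as in the Euclidean examples of [11]. We do not claim this lower bound for the anchored iteration (1.3) or for the mirror-prox method below.

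## 4. Applications

**4.1. Equilibrium problems.** Let $C\subset E$ be nonempty, closed and convex. Let $G:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

The problem is to find $z\in C$ with $G(z,y)\ge0$ for all $y\in C$. This includes the monotone generalized mixed equilibrium problems of [14] with real-valued data.

Let $f$ be $\kappa$-conditioned on $E$. By Reich and Sabach [16], for each $x\in E$ there is a unique point $w=Res_G^fx$ in $C$ such that
$$G(w,y)+\langle\nabla f(w)-\nabla f(x),y-w\rangle\ge0\qquad\text{for all }y\in C.$$
The mapping $Res_G^f$ is BFNE, and its fixed points are the solutions of the problem. Corollary 3.2 therefore gives the following result.

**Theorem 4.1.** *Let $f$ be $\kappa$-conditioned on $\mathbb R^d$, let $G$ satisfy (A1)–(A4), and let $z$ be a solution. Then the iterates $x_n=Res_G^fx_{n-1}$ satisfy*
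$$G(x_N,y)\ge-K(d,\kappa)\|x_0-z\|N^{-2^{-d}}\|y-x_N\|,\qquad y\in C,\ N\ge1.$$

Taking $C=E$ and $G(x,y)=\langle Ax,y-x\rangle$, with $f$ and $A$ from Theorem 3.4, shows that for $d\ge2$ the exponent cannot exceed $2^{-\lfloor(d+6)/8\rfloor}$.

**4.2. Zeroes of Bregman inverse strongly monotone operators.** A mapping $B:E\to E$ is *Bregman inverse strongly monotone* (BISM) exactly when its anti-resolvent $B^f=\nabla f^*\circ(\nabla f-B)$ is BFNE; see Butnariu and Kassay [5]. Since $Bx=\nabla f(x)-\nabla f(B^fx)$, Corollary 3.2 gives the next theorem.

**Theorem 4.2.** *Let $f$ be $\kappa$-conditioned on $\mathbb R^d$, and let $B$ be BISM with a zero $z$. Then the iterates $x_n=B^fx_{n-1}$ satisfy*
$$\|Bx_N\|\le K(d,\kappa)\|x_0-z\|N^{-2^{-d}},\qquad N\ge1.$$

Again, for $d\ge2$ the exponent cannot exceed $2^{-\lfloor(d+6)/8\rfloor}$. Indeed, with $f$ and $A$ from Theorem 3.4, the mapping $B=\nabla f-\nabla f\circ Res_A^f$ is BISM and $B^f=Res_A^f$.

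**4.3. Variational inequalities.** Let $C\subset E$ be nonempty, closed and convex, with normal cone $N_C$. Let $F:C\to E$ be monotone and $\ell$-Lipschitz. The variational inequality asks for $z\in C$ with $\langle Fz,y-z\rangle\ge0$ for all $y\in C$. Starting from $x_0\in C$, the mirror-prox method of Nemirovski [13] is
$$\begin{cases}y_n=\operatorname{argmin}_{y\in C}\{\lambda\langle Fx_{n-1},y\rangle+D_f(y,x_{n-1})\},\\ x_n=\operatorname{argmin}_{x\in C}\{\lambda\langle Fy_n,x\rangle+D_f(x,x_{n-1})\}.\end{cases} \tag{4.1}$$

**Theorem 4.3.** *Let $C\subset\mathbb R^d$ and $F$ be as above, and let $z$ solve the variational inequality. Suppose that $f$ is $\kappa$-conditioned on $C$, $\lambda>0$ and $\lambda\ell<1$. Then the sequence (4.1) satisfies*
$$\operatorname{dist}\big(0,Fx_N+N_C(x_N)\big)\le\lambda^{-1}K(d,\kappa,\lambda\ell)\|x_0-z\|N^{-2^{-d}},\qquad N\ge1.$$

*Proof.* For $w\in C$, the optimality conditions in (4.1) and the identity (2.1) give
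$$\lambda\langle Fy_n,x_n-w\rangle\le-\Delta_n(w)-D_f(x_n,x_{n-1}),$$
$$\lambda\langle Fx_{n-1},y_n-x_n\rangle\le D_f(x_n,x_{n-1})-D_f(x_n,y_n)-D_f(y_n,x_{n-1}).$$
Add these inequalities, as in [13], and put $c=(1-\lambda\ell)/4$. We obtain
$$\begin{aligned}\Delta_n(w)+\lambda\langle Fy_n,y_n-w\rangle&\le\lambda\langle Fy_n-Fx_{n-1},y_n-x_n\rangle-D_f(x_n,y_n)-D_f(y_n,x_{n-1})\\&\le-cr_n^2.\end{aligned} \tag{4.2}$$
Take $w=y_m$, exchange $m$ and $n$, and add. By the monotonicity of $F$, the sequence is $(c,0)$-dissipative.

Taking $w=z$ in (4.2) gives $D_f(z,x_n)+cr_n^2\le D_f(z,x_0)$. Hence all the points lie in a set of diameter at most $K(\kappa,c)\|x_0-z\|$, and Theorem 3.1 bounds $r_N$. Finally,
$$\lambda^{-1}a_N+Fx_N-Fy_N\in Fx_N+N_C(x_N),$$
and this vector has norm at most $(\kappa+1)r_N/\lambda$. $\square$
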